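# Optimal Exponents for Efficient Horizon-Free Bandit Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main application of online multiclass logistic regression is prediction with bandit feedback. Known efficient algorithms for this task, including that of Agarwal, Kale and Zimmert (2021), exceed the logistic loss of the best linear predictor by order $\sqrt T$ mistakes, or pay exponentially in its norm $B$. We give an efficient algorithm whose excess does not depend on $T$. Up to polynomial factors, it is $\exp(\tilde O(\min\{B^{1/3},\sqrt d\}))$ in dimension $d$, on arbitrary data. Both exponents are optimal for efficient algorithms if Learning with Errors is nearly exponentially hard. For data separable with margin $\gamma$, we improve the mistake bound $\exp(\tilde O(\gamma^{-1/2}))$ of Beygelzimer et al. (2019) to $\exp(\tilde O(\min\{\gamma^{-2/5},\sqrt d\}))$, which is optimal in the same sense. We also obtain a subexponential-time online algorithm for learning polyhedra with a margin.

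## 1 Introduction

In bandit multiclass prediction (Kakade et al., 2008), a learner sees a feature vector in $\mathbb R^d$, guesses one of $K$ labels, and is told only whether the guess was right. The usual guarantee is a *relative mistake bound*. This bounds the number of mistakes in $T$ rounds minus the logistic loss of the best linear predictor of norm at most $B$.

With full feedback, logarithmic regret can be obtained efficiently (Foster et al., 2018; Agarwal et al., 2021). With bandit feedback, the same papers obtain $\tilde O(\sqrt T)$, as do van der Hoeven (2020) and Shibukawa et al. (2025). Newtron (Hazan and Kale, 2011) achieves $\log T$, at a cost exponential in the norm. Both van der Hoeven et al. (2021) and Shibukawa et al. (2025) ask whether $\sqrt T$ can be improved.

Even for data separable with margin $\gamma$ there is a large gap. An inefficient algorithm makes $\tilde O(K/\gamma^2)$ mistakes (Daniely and Helbertal, 2013). The efficient algorithm of Beygelzimer et al. (2019) has the bound $\min\{2^{\tilde O(K\log^2(1/\gamma))},2^{\tilde O(\gamma^{-1/2}\log K)}\}$.

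In this paper we determine what it costs an efficient learner to remove the dependence on $T$. Table 1 summarizes the results.

| Algorithm | Data | Bound |
|---|---|---|
| Foster et al. (2018) | arbitrary | $K\sqrt{dT}$ |
| van der Hoeven (2020) | arbitrary | $\mathrm{poly}(K,B)\sqrt T$ |
| Agarwal et al. (2021) | arbitrary | $K\sqrt{dBT}$ |
| **This paper** | arbitrary | $\mathrm{poly}(K,B)\exp(\min\{B^{1/3},\sqrt d\})$ |
| Beygelzimer et al. (2019) | margin $\gamma$ | $\exp(\min\{K,\gamma^{-1/2}\})$ |
| **This paper** | margin $\gamma$ | $\mathrm{poly}(K)\exp(\min\{\gamma^{-2/5},\sqrt d\})$ |

*Table 1: Relative mistake bounds (arbitrary data) and mistake bounds (separable data) of efficient algorithms. Logarithmic factors are omitted, also inside exponents. The exponents in the bold rows are optimal under Assumption 1.*

Our algorithm, SENTRY, places a *gate* in front of the exploration scheme of Agarwal et al. (2021). The gate either commits to a label or abstains, and exploration takes place only on abstentions. The key point is that the gate may abstain a very large number of times per unit of the comparator's loss. The gap between the 0-1 and logistic losses, first exploited for this problem by van der Hoeven (2020), turns that multiplicative factor into an additive term. We construct one gate whose cost depends on the norm and another whose cost depends on the dimension.

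Several ingredients come from earlier work.

- Trading one type of error against another, or against abstentions, goes back to Helmbold et al. (2000) and Sayedi et al. (2010).
- Our first gate uses the kernel of Shalev-Shwartz et al. (2011) and the polynomial method of Klivans and Servedio (2008), as Beygelzimer et al. (2019) do for separable data.
- Our second gate is an online, noise-tolerant relative of the $2^{\tilde O(\sqrt d)}$ PAC algorithm for polyhedra of Patel and Vempala (2026). We credit them with the idea of combining a volume argument with a guess of a few negative examples cut off by the same facet.
- The lower bounds combine the lattice encodings of Klivans and Sherstov (2009) and Tiegel (2023, 2024) with an apple-tasting argument in the style of Helmbold et al. (2000).

Mousavi-Hosseini and Erdogdu (2026) report a positive answer to the efficiency question of Beygelzimer et al. within their model of post-training. We make no claim about that model. Our lower bounds concern the protocol below, where the only label tested in a round is the one that is charged.

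## 2 Problem setting and notation

Let $K\ge2$ and $B\ge1$. Features satisfy $\|x\|_2\le1$; for features of norm $R$, replace $B$ by $BR$. The comparator class $\mathcal W$ consists of the matrices $W\in\mathbb R^{K\times d}$ whose rows satisfy $\|W_k\|_2\le B$. We write $\sigma$ for the softmax.

**Bandit multiclass prediction.** A sequence $(x_t,y_t)_{t\le T}$ is fixed in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in[K]$, and observes $\mathbb I\{\hat y_t=y_t\}$. Define

$$\ell_t(W)=-\ln[\sigma(Wx_t)]_{y_t},\qquad L(W)=\sum_{t=1}^T\ell_t(W),\qquad \mathrm{Reg}=\mathbb E\sum_{t=1}^T\mathbb I\{\hat y_t\ne y_t\}-\min_{W\in\mathcal W}L(W).$$

With $\lambda(u)=\ln(1+e^u)$, we will often use

$$\lambda(\langle W_j-W_{y_t},x_t\rangle)\le\ell_t(W)\qquad\text{for all }j\ne y_t.\tag{2.1}$$

The learner knows the parameters. It is *efficient* if it runs in time polynomial in $T,d,K,B$ and the input length. For separable data, $1/\gamma$ replaces $B$, as in Beygelzimer et al. (2019).

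Only the lower bounds need the following assumption.

**Assumption 1 (nearly exponential hardness of LWE).** There are odd moduli $9\le q\le n^{O(1)}$ and distributions $\chi_n$ on the integers in $[-q/16,q/16]$ with the following property. For every $\epsilon>0$ and all large $n$, no randomized circuit of size $2^{n^{1-\epsilon}}$ distinguishes the samples $(a_t,\langle a_t,s\rangle+e_t\bmod q)$ from uniform samples with advantage at least $1/4$. Here $s$ and the $a_t$ are uniform in $\mathbb Z_q^n$ and $e_t\sim\chi_n$, all independently.

The standard choice is the problem of Regev (2009) with $q\approx n^2$ and truncated Gaussian noise of width $q/n$. The best known algorithms for it take time $2^{\Omega(n)}$.

## 3 Main result

A *gate* receives $x_t$ and either commits to a class or abstains. Its state changes in only two situations:

- after a *wrong commitment*, when it learns only that it was wrong;
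- after a *disclosure*, which is an abstention following which it is given $y_t$.

Let $C$ be the number of wrong commitments and $A$ the number of disclosures.

**Definition 2.** Let $M\ge20$. A gate is an *$M$-gate* if, for every sequence, every pattern of disclosures and every $W\in\mathcal W$,

$$C+\frac AM\le\frac{L(W)}{20}+M.$$

**Algorithm 1: SENTRY**

*Input:* an $M$-gate. Set $V=0\in\mathbb R^{K\times d}$. For $t=1,\dots,T$:

1. Pass $x_t$ to the gate. If it commits to $k$, predict $k$ and tell the gate if this was wrong.
2. If it abstains, do one of the following.
   - With probability $1/M$, *explore*. Predict a uniformly random class. If it is correct, set $V\leftarrow V-\frac1{36}\nabla\ell_t(V)$.
   - Otherwise, *exploit*. Let $p=\sigma(Vx_t)$. Predict the class with $p_k\ge3/4$ if there is one, and sample from $p$ if not.
3. If the gate abstained and the prediction was correct, disclose $y_t$ to the gate.

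**Theorem 3.** There is an efficient learner that, on every sequence, satisfies

$$\mathrm{Reg}\le(KB)^{O(1)}\exp\Big(O\Big(\min\Big\{(B\ln^2K)^{1/3},\ \sqrt{d\ln K\ln(2B)}\Big\}\Big)\Big).$$

The next theorem, proved in Appendix C, shows that neither exponent can be lowered.

**Theorem 4.** Suppose Assumption 1 holds. Fix an efficient learner and $\epsilon\in(0,1)$. Let $\Lambda=\min\{K,B^{1/3},\sqrt d\}$ be large enough, and let $d,K,B\le\exp(\Lambda^{1-\epsilon})$. Then $\mathrm{Reg}\ge\exp(\Lambda^{1-\epsilon})$ for some horizon and some sequence.

Thus, when $d,K,B$ are polynomially related and $K\ge\min\{B^{1/3},\sqrt d\}$, the best horizon-free bound of an efficient learner is

$$\exp\big(\min\{B^{1/3},\sqrt d\}^{1\pm o(1)}\big).$$

**Remark.** For fixed $K$, a bound exponential in the norm is $T^{o(1)}$ only when $B=o(\log T)$. Theorem 3 gives $T^{o(1)}$ for all $B=o(\log^3T)$, in any dimension. The constants are large and we have not optimized them. We make no claim of practicality.

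### 3.1 Analysis

The three lemmas of this section are proved in Appendix B. The first reduces the problem to constructing a gate.

**Lemma 5.** With an $M$-gate, SENTRY satisfies $\mathrm{Reg}\le19K^2B^2M$.

Both of our gates compute a set of *cleared* classes. They commit to any cleared class, and abstain if there is none.

**The kernel gate.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=1/(2-\langle x,x'\rangle)$. The gate keeps $f_1,\dots,f_K\in\mathcal H$, initially zero.

- Class $k$ is cleared if $f_k(x_t)<0$.
- After a wrong commitment to $k$, add $\kappa(x_t,\cdot)$ to $f_k$.
- After a disclosure of $y_t$, subtract $\kappa(x_t,\cdot)/M$ from $f_{y_t}$.

**Lemma 6.** The kernel gate is an $M$-gate for some $M=K^{O(1)}\exp(O((B\ln^2K)^{1/3}))$.

The exponent comes from a balance. An example with margin below $g$ costs the comparator at least about $e^{-g}$, so the gate may abstain on it if $M\gg e^g$. Larger margins are recognized by polynomials of degree about $\sqrt{B/g}$, whose norm is exponential in the degree. The two costs meet at $g=B^{1/3}$.

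**The volume gate.** A wrong commitment to $k$ says that some other class beat $k$, but not which one. This gate tries all small subsets of its wrong commitments as candidates for having the same true label. Set

$$D=d\ln(2B+1)+1,\quad \alpha=\max\{440,\sqrt{D\ln K}\},\quad\delta=e^{-\alpha},\quad m=\lceil2D/\alpha\rceil,\quad F=2K^2m.$$

Let $\mathcal V\subset\mathbb R^d$ be the ball of radius $2B+1$ about the origin. For $\rho:\mathcal V\to(0,1]$, let $Z(\rho)$ be its average over $\mathcal V$. Let $\hat Z(\rho)$ be any estimate within a factor $2$ of $Z(\rho)$. Write $s_t(v)=1/(1+e^{-\langle v,x_t\rangle})$.

The gate works in epochs, each ending at its $F$-th wrong commitment. Each class has a list of *monitors* $(\rho,i)$, where $0\le i<m$ is the depth. At the start of an epoch, each list is reset to a single *root* $(1,0)$.

- A monitor $(\rho,i)$ *objects* if $\hat Z(\rho s_t)>\delta^{i+1}$. A class is cleared if none of its monitors objects.
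- After a wrong commitment to $k$, each existing monitor $(\rho,i)$ of $k$ with $i<m-1$ gets a child $(\rho s_t,i+1)$. The old monitors are kept, and one new root is added for $k$.
- After a disclosure of $y_t$, each monitor of $y_t$ replaces $\rho$ by $\rho\,(1-s_t)^{1/K}$.

**Lemma 7.** The volume gate is an $M$-gate for some $M=K^{O(1)}\exp(O(\sqrt{d\ln K\ln(2B)}))$. Each epoch has at most $M$ monitors and at most $M$ disclosures.

**Proof of Theorem 3.** Use the gate with the smaller $M$ and apply Lemma 5. It remains to check efficiency. With the kernel gate, round $t$ takes $O(d(t+K))$ arithmetic operations.

For the volume gate, the bound is trivial if $T\le M$, and any efficient learner will do. So assume $T>M$. Each function $-\ln(\rho s_t)$ is a sum of at most $M+m$ convex $1$-Lipschitz terms. By the integration result in Appendix A, all estimates can be computed in polynomial time with total failure probability at most $1/T$.

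Replacing failed estimates by exact values gives a true $M$-gate. The two executions agree except with probability $1/T$, so failures add at most $1$ to the expected number of mistakes. ∎

## 4 Applications

### 4.1 Separable data

A sequence has *margin* $\gamma\le1/2$ if some $W$ with $\|W\|_F\le1$ satisfies $\langle W_{y_t}-W_k,x_t\rangle\ge\gamma$ for all $t$ and all $k\ne y_t$. This is the weak separability of Beygelzimer et al. (2019).

**Theorem 8.**

(a) There is an efficient learner whose expected number of mistakes on every sequence with margin $\gamma$ is at most

$$K^{O(1)}\exp\Big(O\Big(\min\Big\{\gamma^{-2/5}\ln^4(1/\gamma),\ \sqrt{d\ln K\ln(dK/\gamma)}\Big\}\Big)\Big).$$

(b) Suppose Assumption 1 holds. Fix an efficient learner and $\epsilon\in(0,1)$. Let $\Lambda=\min\{K,\gamma^{-2/5},\sqrt d\}$ be large enough, and let $d,K,1/\gamma\le\exp(\Lambda^{1-\epsilon})$. Then the learner makes at least $\exp(\Lambda^{1-\epsilon})$ expected mistakes on some sequence with margin $\gamma$.

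Together with the known bound $2^{\tilde O(K\log^2(1/\gamma))}$, this shows that the optimum is $\exp(\Lambda^{1\pm o(1)})$ whenever $d,K,1/\gamma$ are polynomially related.

The exponent $2/5$ is attained by the algorithm of Beygelzimer et al. itself, through a new analysis. At most $\gamma^{-2/5}$ rows of $W$ have norm above $\gamma^{1/5}$. We treat those rows with rational functions, and the others with Chebyshev polynomials on a short interval. Part (a) is proved in Appendix D and part (b) in Appendix C.

### 4.2 Online learning of polyhedra

Let $v_1,\dots,v_k$ be unit vectors, with $k\ge2$. Suppose every positive example has $\langle v_j,x\rangle\le-\gamma$ for all $j$, and every negative example has $\langle v_j,x\rangle\ge\gamma$ for some $j$. The volume gate extends the subexponential guarantee of Patel and Vempala (2026) from i.i.d. samples to arbitrary sequences.

**Theorem 9.** There is an online learner that, with probability at least $1-\eta$, makes at most

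$$M'=k^{O(1)}\exp\big(O(\sqrt{d\ln k\ln(dk/\gamma)})\big)$$

mistakes on any such sequence. Round $t$ takes time $\mathrm{poly}(M',d,1/\gamma,\log(t/\eta))$.

The proof is in Appendix D.

### 4.3 Three classes

For $K=2$, bandit feedback is full feedback, and polynomial bounds are available. Theorem 4 needs many classes, but three already rule out a polynomial bound.

**Theorem 10.** Suppose Assumption 1 holds and $K=3$. For every efficient learner and $\epsilon\in(0,1)$, there are arbitrarily large $d=B$ such that $\mathrm{Reg}\ge\exp((\ln d)^{2-\epsilon})$ for some horizon and some sequence.

The proof is in Appendix C.

## 5 Conclusion and future work

We have found the exponents of the best horizon-free guarantees for efficient bandit multiclass prediction. They are $1/3$ in the norm, $1/2$ in the dimension, and $2/5$ in the inverse margin. The algorithms are unconditional, while their optimality rests on Assumption 1.

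The case of constant $K$ remains open. On arbitrary data there is a gap between Theorems 3 and 10. On separable data with $K=3$, we do not know whether $\mathrm{poly}(1/\gamma)$ mistakes can be achieved efficiently. That question is closely tied to the old problem of learning an intersection of two halfspaces.

## Appendix A: Preliminaries

**A norm on polynomials.** Let $\|P\|_*$ be the infimum of $\sum_i2^{i/2}\|P_i\|_2$ over all representations $P(x)=\sum_i\langle P_i,x^{\otimes i}\rangle$. This norm is submultiplicative, and $\|\langle v,\cdot\rangle+c\|_*\le\sqrt2\|v\|_2+|c|$. Since $\kappa(x,x')=\sum_i2^{-i-1}\langle x,x'\rangle^i$,

$$\|P\|_{\mathcal H}^2\le2\|P\|_*^2,\qquad\text{and}\qquad|P(x)|\le\|P\|_*\ \text{ for }\|x\|_2\le1.\tag{A.1}$$

**Chebyshev polynomials.** The Chebyshev polynomial $\mathrm{Ch}_r$ has absolute value at most $1$ on $[-1,1]$ and increases on $[1,\infty)$. For $u\in[0,1]$,

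$$\mathrm{Ch}_r(1+u)\ge\tfrac12(1+\sqrt u)^r\ge2^{r\sqrt u-1}.\tag{A.2}$$

For polynomials $\zeta$ and $\zeta_0$, induction on $\mathrm{Ch}_{r+1}(u)=2u\,\mathrm{Ch}_r(u)-\mathrm{Ch}_{r-1}(u)$ gives

$$\|\zeta_0^r\,\mathrm{Ch}_r(\zeta/\zeta_0)\|_*\le(2\|\zeta\|_*+\|\zeta_0\|_*)^r.\tag{A.3}$$

**Rational approximation (Newman, 1964).** Let $n\ge5$ and $p(u)=\prod_{i=0}^{n-1}(u+e^{-i/\sqrt n})$. Then for $|u|\le1$,

$$\Big|\,|u|-u\,\frac{p(u)-p(-u)}{p(u)+p(-u)}\Big|\le3e^{-\sqrt n}.\tag{A.4}$$

The denominator is an even polynomial with nonnegative coefficients. It is therefore at least $2p(0)\ge e^{-n^{3/2}}$ on all of $\mathbb R$.

**Log-concave integration (Applegate and Kannan, 1991; Lovász and Vempala, 2006).** Let $\Phi$ be convex and $G$-Lipschitz on a ball of radius $r$ in $\mathbb R^d$. The average of $e^{-\Phi}$ over the ball can be estimated within a factor $2$, with failure probability $\eta$, using $\mathrm{poly}(d,rG,\log(1/\eta))$ operations and evaluations of $\Phi$.

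## Appendix B: Omitted proofs

Throughout, fix $W\in\mathcal W$ and write $\ell_t=\ell_t(W)$ and $L=L(W)$.

### Proof of Lemma 5

Let $V_t$ be the value of $V$ at the start of round $t$. Let $e_t$ be the probability that exploiting with $p=\sigma(V_tx_t)$ is wrong. We claim that

$$e_t\le\tfrac78\,\ell_t(V_t).$$

If some $p_k\ge3/4$, a mistake implies $p_{y_t}\le1/4$, so $\ell_t(V_t)\ge\ln4>8/7$. Otherwise $e_t=1-p_{y_t}$ with $p_{y_t}<3/4$. The function $(1-u)/\ln(1/u)$ is increasing on $(0,1)$ and is below $7/8$ at $u=3/4$. This proves the claim.

Let $I_t$ indicate that $V$ is updated in round $t$. We have $\|\nabla\ell_t(V_t)\|_F^2\le2(1-p_{y_t})^2\le2\ell_t(V_t)$. The standard bound for gradient descent with step $1/36$ therefore gives

$$\sum_tI_t(\ell_t(V_t)-\ell_t)\le18KB^2+\frac1{36}\sum_tI_t\,\ell_t(V_t).$$

Since $\frac78\cdot\frac{36}{35}=\frac9{10}$, it follows that

$$\sum_tI_te_t\le\frac9{10}\sum_tI_t\ell_t+17KB^2.$$

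Let $U$ be the set of abstentions. Conditionally on everything up to the gate's decision in round $t$, the mean of $I_t$ is $\mathbb I\{t\in U\}/(KM)$. Taking expectations,

$$\mathbb E\sum_{t\in U}e_t\le\frac9{10}L+17K^2B^2M.$$

Let $E$ be the number of mistakes in $U$, so that $|U|=A+E$. Charging every exploration as a mistake,

$$\mathbb E[E]\le\frac{\mathbb E[A+E]}M+\frac9{10}L+17K^2B^2M.$$

Rearrange, add $\mathbb E[C]$, and apply Definition 2:

$$\Big(1-\frac1M\Big)\mathbb E[C+E]\le\mathbb E\Big[C+\frac AM\Big]+\frac9{10}L+17K^2B^2M\le\frac{19}{20}L+18K^2B^2M.$$

The total number of mistakes is $C+E$, and $1-1/M\ge19/20$. The lemma follows. ∎

### Proof of Lemma 6

Set

$$h=\log_2(4K),\qquad B'=\max\{B,h\},\qquad g=(B'h^2)^{1/3},\qquad r=\lceil g\rceil.$$

Then $3\le h\le g\le B'$ and $r\sqrt{g/B'}\ge h$. Define

$$Q(u)=\frac1K\,\mathrm{Ch}_r\Big(1+\frac{u+120+g}{B'}\Big)^2,\qquad P_k(x)=-2+\sum_{j\ne k}Q(\langle W_j-W_k,x\rangle).$$

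The polynomial $Q$ is nonnegative. It is at most $1/K$ for $-2B\le u\le-120-g$. By (A.2), it is at least $4K\ge3$ for $u\ge-120$.

As a polynomial in $x$, each argument of $\mathrm{Ch}_r$ has $\|\cdot\|_*\le1+40+1+2\sqrt2\le45$. So (A.3) gives $\|P_k\|_*\le\Gamma:=2+91^{2r}$. Put

$$\ell_0=\lambda(-120-g),\qquad M=\big\lceil\max\{2K\Gamma^2,\ 40(\Gamma+1)/\ell_0\}\big\rceil.$$

Then $M=e^{O(g)}$. This is of the stated order because $g\le(Bh^2)^{1/3}+h$.

*A wrong commitment to $k$.* If $\ell_t\le120$, then (2.1) gives $\langle W_{y_t}-W_k,x_t\rangle\ge-120$, so $P_k(x_t)\ge1$. In all cases $P_k\ge-2$. Hence

$$P_k(x_t)\ge1-\ell_t/40.$$

*A disclosure.* If $\ell_t\le\ell_0$, then (2.1) gives $\langle W_j-W_{y_t},x_t\rangle\le-120-g$ for all $j\ne y_t$, so $P_{y_t}(x_t)\le-1$. In all cases $P_{y_t}(x_t)\le\Gamma$. Hence

$$-\frac{P_{y_t}(x_t)}M\ge\frac1M-\frac{(\Gamma+1)\ell_t}{M\ell_0}\ge\frac1M-\frac{\ell_t}{40}.$$

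Let $S=C+A/M$. Summing over the updates, the final functions satisfy

$$\sum_k\langle f_k,P_k\rangle_{\mathcal H}\ge S-L/40.$$

Each increment has nonpositive inner product with the function it is added to, and $\kappa(x_t,x_t)\le1$. So $\sum_k\|f_k\|_{\mathcal H}^2\le C+A/M^2\le S$. By Cauchy–Schwarz and (A.1),

$$S-L/40\le\sqrt{2K\Gamma^2S}\le S/2+K\Gamma^2.$$

Thus $S\le L/20+M$. ∎

### Proof of Lemma 7

*Number of monitors.* Within an epoch, a monitor is identified by its root and by the set of fewer than $m$ wrong commitments at which it or an ancestor was born as a child. There are at most $K+F$ roots. So the number of monitors is at most

$$H=(K+F)(eF/m)^m=(K+F)(2eK^2)^m.$$

Set $M=4KH/\delta$. Then $M\ge2F$. Since $m\le2\sqrt{D/\ln K}+1$, this $M$ is of the stated order.

*Number of disclosures.* A monitor of depth $i$ is born with $Z(\rho)\le2\delta^i$. This is clear for a root. For a child it holds because the parent did not object.

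At a disclosure, the class $y_t$ was not cleared. So one of its monitors has $Z(\rho s_t)>\delta^{i+1}/2$. Since $(1-s)^{1/K}\le1-s/K$, the update lowers that monitor's $Z(\rho)$ by at least $\delta^{i+1}/(2K)$.

As $Z(\rho)$ never increases, this happens at most $4K/\delta$ times per monitor. An epoch therefore has at most $M$ disclosures, and it contributes at most $F+1\le2F$ to $C+A/M$.

*A completed epoch is expensive for $W$.* For each pair $k\ne j$, list the epoch's wrong commitments to $k$ whose true label is $j$. Cut the list into consecutive blocks of length $m$ and discard the remainder. At most $K^2m$ rounds are discarded in total, so a completed epoch has at least $K^2$ blocks.

Consider a block $t_1<\dots<t_m$ of the pair $(k,j)$. Let $t_0$ be the last round of that pair's previous block, or the round before the epoch if there is none. A root for $k$ was created just after $t_0$. Follow its descendants born at $t_1,\dots,t_{m-1}$.

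The resulting monitor has depth $m-1$ and did not object at $t_m$. Hence $Z(e^{-\Phi})\le2\delta^m$, where

$$\Phi(v)=\sum_{i=1}^m\lambda(-\langle v,x_{t_i}\rangle)+\frac1K\sum_{t\in I}\lambda(\langle v,x_t\rangle)$$

and $I$ is the set of disclosures of label $k$ strictly between $t_0$ and $t_m$.

Let $v^*=W_j-W_k$. Because $\lambda'=1-e^{-\lambda}\le\lambda$, we have $\lambda(u+1)\le e\lambda(u)$. So $\Phi\le e\,\Phi(v^*)$ on the unit ball around $v^*$, which lies in $\mathcal V$. Therefore

$$(2B+1)^{-d}\exp(-e\,\Phi(v^*))\le2e^{-\alpha m}.$$

Since $\alpha m\ge2D$, this gives

$$\Phi(v^*)\ge\frac{\alpha m}{2e}.\tag{B.1}$$

On the other hand, (2.1) gives $\Phi(v^*)\le\sum_i\ell_{t_i}+\frac1K\sum_{t\in I}\ell_t$. A wrong commitment lies in at most one block. A disclosure of $k$ lies in at most one set $I$ for each $j\ne k$. Summing over the blocks, the loss of $W$ in a completed epoch is at least

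$$K^2\,\frac{\alpha m}{2e}=\frac{\alpha F}{4e}\ge40F.$$

Completed epochs thus contribute at most $L/20$ to $C+A/M$. The unfinished epoch contributes at most $2F\le M$. ∎

## Appendix C: Lower bounds

Fix $n$ and a power of two $\mu\ge16$, and let $T=16\mu^2$. Draw $s\in\mathbb Z_q^n$ uniformly. Each round is independently a *trap* with probability $1/(8\mu)$, and a *decoy* otherwise. In a trap, $(a_t,b_t)$ is a fresh LWE sample. In a decoy, it is a fresh sample with $(q-1)/2$ added to $b_t$.

**Lemma 11.** Suppose Assumption 1 holds, and fix $\epsilon'>0$. Let $x_t=\phi(a_t,b_t)$, where $\phi$ does not depend on $s$. Give decoys the label $1$ and traps any other labels. Suppose that computing the features and running the learner takes total time at most $2^{n^{1-\epsilon'}}$. Then, for large $n$, the learner makes at least $\mu/2$ mistakes in expectation.

**Proof.** We build a distinguisher. It chooses the trap rounds itself, shifts its input samples in the decoy rounds, and runs the learner. It declares a prediction correct exactly when $\hat y_t=1$ and the round is a decoy.

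Call a round a *hit* if it is a trap and $\hat y_t\ne1$. The distinguisher accepts if $\mu$ predictions are declared wrong before any hit occurs.

Suppose the samples are uniform. Then the type of round $t$ is independent of $\hat y_t$ and of the past. So with probability at least $7/8$, none of the first $\mu$ rounds with $\hat y_t\ne1$ is a hit. The number of traps has mean $2\mu$ and variance at most $2\mu$, so it is at least $\mu$ with probability at least $7/8$.

Every trap and every prediction other than $1$ is declared wrong. When both events hold, there are thus at least $\mu$ such declarations, and the first $\mu$ contain no hit. So the distinguisher accepts uniform samples with probability at least $3/4$.

By Assumption 1, it accepts LWE samples with probability at least $1/2$. On LWE samples its feedback is truthful before the first hit. Acceptance therefore implies $\mu$ real mistakes. ∎

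**The encoding.** For $y\in\mathbb Z_q$, let $\{y\}\in(-\frac12,\frac12)$ represent $y/q$ modulo $1$. Let $l=\lceil\log_2q\rceil$ and $N=1+nl$. Write $s_i=\sum_{k<l}2^ks_{ik}$ in binary. Define

$$c=\big(\{b\},(\{2^ka_i\})_{i,k}\big)\in\mathbb R^N,\qquad\bar s=\big(1,(-s_{ik})_{i,k}\big),\qquad u=\langle\bar s,c\rangle.$$

Then $|u|\le N/2$ and $u\equiv(b-\langle a,s\rangle)/q\pmod1$. In a trap, $u$ is within $1/16$ of an integer, which we call its *index*. In a decoy, $u$ is at distance at least $\frac12-\frac1{2q}-\frac1{16}\ge\frac38$ from every integer.

For an integer $j$, let $g_j=32(u-j)^2-2$. Then

$$g_j\le-15/8\ \text{ on traps of index }j,\qquad g_j\ge5/2\ \text{ on all other rounds.}\tag{C.1}$$

Let $\nu=\lceil\sqrt N\rceil$ and $\tilde c=(c/\nu,1/2)$, so that $\|\tilde c\|_2\le1$. We have $u-j=\langle(\nu\bar s,-2j),\tilde c\rangle$, and $\|(\nu\bar s,-2j)\|_2^2\le8N^2$ for $|j|\le N$. The constant $1$ is a linear function of $\tilde c^{\otimes2}$ of norm $4$. Hence, for $|j|\le N$, the function $g_j$ is linear in $\tilde c^{\otimes2}$ with norm at most $264N^2$.

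### Proof of Theorem 4 and Theorem 8(b)

Take $n=\lfloor\Lambda^{1-\epsilon/2}\rfloor$, so that $N=o(\Lambda)$. Let $\mu$ be the least power of two that is at least $4\exp(\Lambda^{1-\epsilon})$. Use $x=\tilde c^{\otimes2}$, padded with zeros, which fits because $(N+1)^2\le d$.

Assign linear scores as follows.

- Class $1$ has score $1$.
- Each integer $|j|\le N$ gets its own class, with score $1-g_j$. There is room because $2N+2\le K$.
- All remaining classes have score $0$.

Label decoys $1$, and label each trap by the class of its index. By (C.1), the true label always wins by at least $1$. The weight matrix has $2N+2$ nonzero rows, each of norm at most $268N^2$.

The learner runs in time $\exp(O(\Lambda^{1-\epsilon}))\le2^{n^{1-\epsilon/2}}$. By Lemma 11 and averaging, some fixed sequence forces at least $2\exp(\Lambda^{1-\epsilon})$ expected mistakes.

For Theorem 4, multiply the matrix by $\ln(KT)$. Its total logistic loss is then at most $1$. Its rows have norm $O(N^2\ln(KT))=o(\Lambda^3)$, which is at most $B$.

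For Theorem 8(b), the Frobenius norm is $O(N^{5/2})=o(\Lambda^{5/2})$, which is at most $1/\gamma$. After normalization, the margin is at least $\gamma$. ∎

### Proof of Theorem 10

Let $\mu=2^{\lceil n^{1-\epsilon/4}\rceil}$, $\tau=\ln(2T)$ and $J=\lceil l\sqrt{n\ln n}\rceil$, so that $J\le N$. Use $x=\tilde c^{\otimes(4J+2)}$, padded with zeros. Give the three classes the scores

$$0,\qquad-\tau\prod_{|j|\le J}g_j,\qquad-\tau.$$

These are linear in $x$, and we may take $d=B=\lceil\tau(264N^2)^{2J+1}\rceil$. Thus $\ln d=O(\sqrt n\ln^3n)$.

Label decoys $1$, traps of index $|j|\le J$ with $2$, and all other traps with $3$. By (C.1), a round with label $1$ or $2$ has loss at most $1/T$. A round with label $3$ has loss at most $\tau+1$.

Given $s$, the variables $\sum_ks_{ik}\{2^ka_i\}$ for $i\le n$ are independent, symmetric, and bounded in absolute value by $l/2$. A trap has label $3$ only if their sum has absolute value at least $J$. By Hoeffding's inequality, this has probability at most $2/n^2$.

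The comparator's expected loss is therefore at most $1+4\mu(\tau+1)/n^2=o(\mu)$. The learner runs in time $2^{O(n^{1-\epsilon/4})}$, so Lemma 11 applies. By averaging, some fixed sequence has $\mathrm{Reg}\ge\mu/4$. For large $n$ this exceeds $\exp((\ln d)^{2-\epsilon})$. ∎

## Appendix D: Separable data and polyhedra

For Theorem 8(a), the learner follows a gate when it commits and guesses uniformly when it abstains. It discloses every correct guess. Its expected number of mistakes is $\mathbb E[C]+(K-1)\mathbb E[A]$, so it suffices to bound $C$ and $A$.

### The bound in terms of the dimension, and Theorem 9

Run the volume gate with $B=(c_0dK/\gamma)^2$, for a large constant $c_0$. The bound on $M$ in Lemma 7 then gives $B\gamma\ge\ln(2M)$.

Suppose a block of the pair $(k,j)$ is completed, and take $v^*=B(W_j-W_k)$. Then $\Phi(v^*)$ has at most $m+M\le2M$ terms, each at most $e^{-B\gamma}$. So $\Phi(v^*)\le1$, contradicting (B.1).

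The first epoch therefore never ends, which gives $C\le F$ and $A\le M$. Efficiency and failed estimates are handled as in Theorem 3.

For Theorem 9, take $K=k+1$ and keep monitors only for the positive class. Predict positive exactly when that class is cleared. Treat false positives as wrong commitments and false negatives as disclosures.

For the analysis, assign each negative example to one $j$ with $\langle v_j,x\rangle\ge\gamma$, and use $v^*=Bv_j$. The same contradiction shows that there are at most $F+M$ mistakes. It suffices to give the estimates of round $t$ total failure probability $\eta/(2t^2)$. ∎

### The bound in terms of the margin

Run the kernel gate with both step sizes equal to $1$. Suppose there are polynomials $P_k$ with $P_k(x_t)\le-1$ when $y_t=k$ and $P_k(x_t)\ge1$ otherwise. The Perceptron argument of Lemma 6 then gives $C+A\le2\sum_k\|P_k\|_*^2$. We now construct such polynomials.

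**Heavy and light classes.** For a class that never occurs, take $P_k=1$. From here on, consider only the $K'$ classes that occur. Their rows are pairwise at distance at least $\gamma$, so all but at most one have norm at least $\gamma/2$. Hence $K'\le1+4/\gamma^2$.

Let $\theta=\gamma^{1/5}$, so that $\gamma\le\theta\le1$. Call $j$ *heavy* if $\|W_j\|_2>\theta$, and *light* otherwise. There are at most $\gamma^{-2/5}$ heavy classes.

**A rational separator.** Rescale (A.4), with $n=O(\ln^2(1/\gamma))$, and use $\max\{u,0\}=(u+|u|)/2$. This gives a rational function $\psi=\psi_1/\psi_0$ with $\psi_0\ge1$ on $\mathbb R$ and

$$|\psi(u)-\max\{u,0\}|\le\gamma^2/16\qquad\text{for }|u|\le3.$$

Both $\psi_0$ and $\psi_1$ have degree $O(\ln^2(1/\gamma))$ and coefficients of size $\exp(O(\ln^3(1/\gamma)))$.

Fix $k$ and write $z_j=\langle W_j,x\rangle$. The function

$$\bar z=-2\theta+\psi(z_k+2\theta)-\psi(z_k-2\theta)$$

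is within $\gamma/2$ of the value of $z_k$ clipped to $[-2\theta,2\theta]$. With $r=\lceil2\gamma^{-2/5}\log_2(8K')\rceil$, define

$$S_k=-2+\frac4\gamma\sum_{j\ne k\text{ heavy}}\psi(z_j-z_k)+\frac1{2K'}\sum_{j\ne k\text{ light}}\mathrm{Ch}_r\Big(1+\frac{z_j-\bar z}{2\theta}\Big)^2.$$

Replacing $\psi$ by the positive part in the heavy sum changes $S_k$ by at most $1/4$. There are three cases for an example with label $y$.

- *$y=k$.* The positive parts in the heavy sum vanish. For light $j\ne k$ we have $-\theta\le z_j\le\min\{z_k,2\theta\}-\gamma$, so $-4\theta\le z_j-\bar z\le0$. Each squared Chebyshev term is then at most $1$, and $S_k\le-2+\frac14+\frac12\le-1$.
- *$y\ne k$ is heavy.* Then $z_y-z_k\ge\gamma$, so $S_k\ge-2+4-\frac14\ge1$.
- *$y\ne k$ is light.* Then $\max\{z_k,-2\theta\}\le z_y-\gamma$, so $z_y-\bar z\ge\gamma/2$. The argument of $\mathrm{Ch}_r$ for $j=y$ is at least $1+\gamma^{4/5}/4$. By (A.2), the value of $\mathrm{Ch}_r$ there is at least $4K'$. So $S_k\ge-2-\frac14+8K'\ge1$.

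**Clearing denominators.** Let $\zeta_0=\psi_0(z_k+2\theta)\,\psi_0(z_k-2\theta)$ and

$$P_k=S_k\cdot\zeta_0^{2r}\prod_{j\ne k\text{ heavy}}\psi_0(z_j-z_k).$$

This is a polynomial. The multiplier is at least $1$, so $P_k$ satisfies the required inequalities.

Each occurrence of $\psi_0$ or $\psi_1$ has $\|\cdot\|_*\le G$, for some $G=\exp(O(\ln^3(1/\gamma)))$. Each Chebyshev argument has the form $\zeta/\zeta_0$ with $\|\zeta\|_*=O(G^2/\theta)$. By (A.3) and submultiplicativity,

$$\ln\|P_k\|_*=O\big((\gamma^{-2/5}+r)\ln(G/\gamma)\big)=O\big(\gamma^{-2/5}\ln^4(1/\gamma)\big).$$

This completes the proof of Theorem 8(a). ∎
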